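# The strong converse exponent of quantum-to-classical rate distortion coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the probability of meeting a distortion level decays when a finite-dimensional memoryless quantum source is compressed into classical data. For every distortion observable, rate and distortion level, the optimal exponent is given by a single-letter formula. It is positive exactly below the rate distortion function of Datta, Hsieh, Wilde and Winter, and shared entanglement does not change it. The same proof gives the exact exponent for entanglement-assisted coding with a quantum reproduction. We also consider a receiver with quantum side information. If his protocol may cause only negligible disturbance, we show that common randomness is unnecessary and that a strong converse holds. If he may disturb his system freely, we give a source for which the strong converse is false.

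## 1 Introduction

Shannon's rate distortion theory [2] identifies the least rate at which a source can be described with a given accuracy. Barnum [4] posed the problem for quantum sources, and Datta, Hsieh and Wilde [5] solved its entanglement-assisted version. Datta, Hsieh, Wilde and Winter [1] studied the case in which a sender, Alice, measures many copies of a source and a receiver, Bob, produces a classical reproduction. Their main theorem states that the least rate compatible with average distortion $D$ is the minimum $R(D)$ of a quantum mutual information over single-copy measurements.

That theorem does not say how likely a code of rate $r<R(D)$ is to meet the distortion level. For a classical source $p$, the optimal probability decays with the exponent
$$\min_q\,\bigl[D(q\|p)+(R_q(D)-r)^+\bigr],$$
where $R_q$ is the rate distortion function of $q$ [3, Problem 9.6]. For quantum sources, Datta, Renes, Renner and Wilde [6] formulated the corresponding criterion and proved one-shot bounds. To our knowledge, the exponent has not been determined for general distortion observables.

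In this paper we determine it at all rates and distortion levels, with no regularity assumption on the finite-dimensional source or on the observable. The upper bound on the probability holds at every block length with no prefactor. The answer cannot be obtained by putting density operators into the classical formula. For the qubit example of [1] at $D=0$, that substitution gives the wrong value at every rate below $R(0)$.

Exact strong converse exponents are known for several related tasks. These include classical-quantum channel coding [7], lossless quantum compression [8], classical-quantum channel simulation [9], and state splitting (see [10] and the independent works cited there). In those tasks a message, state or channel to be reproduced is specified in advance. Here only the outcome of an observable is constrained, and the observable need not commute with the source.

Our converse uses the Rényi norm method of [11, 12]. For achievability, the usual route is the change of measure and pinching argument of Mosonyi and Ogawa [7], and we take a different one. We read off an auxiliary channel from the optimality conditions of the converse bound. We then simulate it, in the spirit of [1, 5], and place a filter at each end of the simulation. A short lemma shows that the filtered protocol matches the bound.

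The authors of [1] also found the optimal rate when Bob has quantum side information, assuming common randomness and negligible disturbance. They asked whether the common randomness can be removed, and we show that it can. Sohail, Atif and Pradhan [14] achieve the same conditional mutual information without common randomness under a different, posterior-channel criterion. We also prove a strong converse in this setting. The closest earlier result is that of Leditzky, Wilde and Datta [13], for the simulation of a fixed measurement. Finally, we show that the strong converse can fail when the disturbance condition is dropped.

Section 2 collects notation and lemmas, and Section 3 defines the coding problem. The exponents are established in Theorems 5 and 6 of Section 4. Section 5 treats side information, in Theorems 8 and 9.

## 2 Notations and definitions

All systems are finite-dimensional, logarithms are natural, and identity operators are often suppressed. We write $\|\cdot\|_p$ for the Schatten norm. The symbols $H$ and $I$ denote the von Neumann entropy and mutual information, together with their conditional versions.

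The Lieb–Thirring inequality states that $\operatorname{Tr}(B^{1/2}AB^{1/2})^p\le\operatorname{Tr}B^pA^p$ for $A,B\ge0$ and $p\ge1$. For a state $\sigma$, an operator $0\le T\le I$ and $0<\theta<1$, it gives
$$\|T\sigma^{\theta/2}\|_{2/\theta}^2\le\|\sigma^{\theta/2}T\sigma^{\theta/2}\|_{1/\theta}\le(\operatorname{Tr}\sigma T)^\theta. \tag{1}$$

For $T\ge0$ on a bipartite system $YZ$, define
$$N_\theta(T|Z)=\max_{\sigma_Z}\|\sigma_Z^{\theta/2}\,T\,\sigma_Z^{\theta/2}\|_{1/\theta},$$
where the maximum is over states. This quantity is monotone in $T$. If $T=\sum_zT_z\otimes|z\rangle\langle z|$, the Lieb–Thirring inequality shows that a basis state attains the maximum, so that
$$N_\theta(T|Z)=\max_z\|T_z\|_{1/\theta}. \tag{2}$$
In general, $N_\theta(T|Z)$ is the completely bounded $1\to1/\theta$ norm of the completely positive map with Choi operator $T$.

**Lemma 1 (Multiplicativity [15]).** *For $T\ge0$ and $0<\theta<1$, we have $N_\theta(T^{\otimes n}|Z^n)=N_\theta(T|Z)^n$.*

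Let $|\Omega\rangle=\sum_j|j\rangle|j\rangle$ for a fixed basis of $A$. The Choi operator of a channel $\mathcal N$ with input $A$ is $(\mathrm{id}\otimes\mathcal N)(|\Omega\rangle\langle\Omega|)$. We use the quantum reverse Shannon theorem and the measurement compression theorem in the following form.

**Lemma 2 (Simulation [16, 17]).** *Let $\nu_{AY}$ be a state with $\nu_A=\tau>0$, and let $\delta>0$. For large $n$ there are entanglement-assisted protocols from $A^n$ to $Y^n$, using at most $e^{n(I(A;Y)_\nu+\delta)}$ classical messages, whose Choi operators $J_n$ satisfy*
$$\bigl\|(\tau^{\otimes n})^{1/2}J_n(\tau^{\otimes n})^{1/2}-\nu^{\otimes n}\bigr\|_1\to0.$$
*If $Y$ is classical, the protocol can be taken to be a uniform mixture of finitely many POVMs, each with at most that many nonzero elements.*

The next lemma is the main estimate in our achievability proof. None of the operators in it are assumed to commute.

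**Lemma 3.** *Let $\nu$ be a state, $\nu_n=\nu^{\otimes n}$ and $0<\theta<1$. Let $\tilde\nu_n$ be states with $\|\tilde\nu_n-\nu_n\|_1\to0$. Let $0\le P_n,Q_n\le I$ satisfy $\operatorname{Tr}\nu_nP_n\to1$ and $\operatorname{Tr}\nu_nQ_n\to1$. Then*
$$\liminf_{n\to\infty}\frac1n\log\operatorname{Tr}\bigl[Q_n\nu_n^{\theta/2}P_n\tilde\nu_nP_n\nu_n^{\theta/2}\bigr]\ge-\theta H(\nu).$$

**Proof.** Write $H=H(\nu)$ and fix $\delta>0$. Let $S$ project onto the eigenvalues of $\nu_n$ in $[e^{-n(H+\delta)},e^{-n(H-\delta)}]$. Let $T$ project onto the eigenvalues of $\tilde\nu_n$ that are at least $e^{-n(H+2\delta)}$. Then $\operatorname{Tr}\nu_nS\to1$ and
$$\operatorname{Tr}\tilde\nu_n(I-T)\le e^{-n(H+2\delta)}\operatorname{Tr}S+\operatorname{Tr}\tilde\nu_n(I-S)\to0.$$
Hence $\operatorname{Tr}\nu_nT\to1$.

Put $Z=Q_n\nu_n^{\theta/2}P_nT$. Since $\tilde\nu_n\ge e^{-n(H+2\delta)}T$ and $Q_n\ge Q_n^2$, the trace in the statement is at least $e^{-n(H+2\delta)}\|Z\|_2^2$. Now
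$$\nu_n^{\theta/2}-Z=\nu_n^{\theta/2}(I-T)+\nu_n^{\theta/2}(I-P_n)T+(I-Q_n)\nu_n^{\theta/2}P_nT,$$
so (1) gives $\|\nu_n^{\theta/2}-Z\|_{2/\theta}\to0$. The operator $\nu_n^{1-\theta/2}S$ has dual norm at most one. Hölder's inequality therefore gives $\operatorname{Tr}[Z\nu_n^{1-\theta/2}S]\to1$. By the Cauchy–Schwarz inequality, for large $n$,
$$\|Z\|_2^2\ge\frac1{2\operatorname{Tr}\nu_n^{2-\theta}S}\ge\frac12e^{n(1-\theta)(H-\delta)}.$$
The lower limit is thus at least $-\theta H-3\delta$, and $\delta$ is arbitrary. ∎

**Lemma 4.** *For a Hermitian operator $\Xi$ on $YZ$,*
$$\limsup_{s\downarrow0}\frac1s\log N_s(e^{-s\Xi}|Z)\le\max_{\nu_{YZ}}\bigl[H(Y|Z)_\nu-\operatorname{Tr}\Xi\nu\bigr].$$

**Proof.** The norm in the definition of $N_s$ equals $\|e^{-s\Xi/2}\sigma^se^{-s\Xi/2}\|_{1/s}$. It does not decrease if $\sigma$ is replaced by $\sigma'=\sigma+\beta I$ with $\beta>0$. For fixed $\beta$, uniformly in $\sigma$,
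$$\log\bigl(e^{-s\Xi/2}\sigma'^{\,s}e^{-s\Xi/2}\bigr)=s(\log\sigma'-\Xi)+O(s^2).$$
Thus $s^{-1}$ times the logarithm of the norm is at most $\log\operatorname{Tr}e^{\log\sigma'-\Xi}+O(s)$. By the Gibbs variational principle,
$$\log\operatorname{Tr}e^{\log\sigma'-\Xi}=\max_\nu\bigl[H(\nu)+\operatorname{Tr}\nu_Z\log\sigma'-\operatorname{Tr}\Xi\nu\bigr].$$
Finally, $\operatorname{Tr}\nu_Z\log\sigma'\le-H(\nu_Z)+\log(1+\beta\dim Z)$. Let $s\to0$ and then $\beta\to0$. ∎

## 3 Distortion observables and the probability of success

Let $\rho$ be the source state on $A$, where $A$ is restricted to the support of $\rho$. Choose the basis defining $\Omega$ to be an eigenbasis of $\rho$. The purification of the source can then be written as
$$|\psi\rangle_{RA}=(K\otimes I)|\Omega\rangle,\qquad K:\mathcal H_A\to\mathcal H_R,\qquad K^\dagger K=\rho.$$

A distortion observable is an operator $\Delta\ge0$ on $RX$, where $X$ is the reproduction system. It is *quantum-to-classical* (q-c) if $\Delta=\sum_x\Delta_x\otimes|x\rangle\langle x|$. Define
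$$R(D)=\min\{I(X;R)_\nu:\ \nu_R=\psi_R,\ \operatorname{Tr}\Delta\nu\le D\}, \tag{3}$$
with $\min\emptyset=\infty$. The extensions $\nu_{RX}$ of $\psi_R$ are exactly the outputs of channels acting on $A$. For a q-c observable, dephasing $X$ preserves the distortion and does not increase the mutual information. In that case (3) is the rate distortion function of [1, Theorem 3].

A *q-c code* of rate $r$ consists of a POVM on $A^n$ with at most $e^{nr}$ outcomes and a map from outcomes to strings $x^n$. In an *entanglement-assisted code* of rate $r$, Alice and Bob first share an arbitrary state. Alice sends one of at most $e^{nr}$ classical messages, and Bob applies a channel with output $X^n$.

Let $\Delta_n=\sum_i\Delta_{R_iX_i}$, and let $\Pi_{n,D}$ project onto its eigenvalues that are at most $nD$. Following [6], the *success probability* of a code is the probability that its output passes this projector. For a code with Choi operator $J$, it equals
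$$\operatorname{Tr}\bigl[\Pi_{n,D}\,K^{\otimes n}J(K^\dagger)^{\otimes n}\bigr]. \tag{4}$$
Let $p_n^{qc}(r,D)$ and $p_n^{ea}(r,D)$ be its suprema over the two classes of codes. Since (4) is linear in $J$, randomness, whether private or shared, does not help a q-c code.

For $\lambda\ge0$, define a positive definite operator on $AX$ by
$$W_\lambda=(K\otimes I)^\dagger e^{-\lambda\Delta}(K\otimes I).$$
For a q-c observable, its blocks are $W_{\lambda,x}=K^\dagger e^{-\lambda\Delta_x}K$.

## 4 The strong converse exponent

In the following statements, $\tau$ ranges over the positive definite states on $A$, and the exponent may take the value $+\infty$.

**Theorem 5.** *For a finite-dimensional memoryless source, a q-c distortion observable and any $r,D\ge0$, let*
$$E(r,D)=\sup_{0<\theta<1,\ \lambda\ge0,\ \tau}\Bigl\{-\theta r-\lambda D-\log\max_x\bigl\|\tau^{\frac{\theta-1}2}W_{\lambda,x}\,\tau^{\frac{\theta-1}2}\bigr\|_{1/\theta}\Bigr\}. \tag{5}$$
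*Then $p_n^{qc}(r,D)\le p_n^{ea}(r,D)\le e^{-nE(r,D)}$ for every $n$, and*
$$\lim_{n\to\infty}-\frac1n\log p_n^{qc}(r,D)=E(r,D).$$

**Theorem 6.** *For a finite-dimensional memoryless source, an arbitrary distortion observable and any $r,D\ge0$, let*
$$E(r,D)=\sup_{0<\theta<1,\ \lambda\ge0,\ \tau}\Bigl\{-\theta r-\lambda D-\log N_\theta\bigl(\tau^{\frac{\theta-1}2}W_\lambda\,\tau^{\frac{\theta-1}2}\big|X\bigr)\Bigr\}. \tag{6}$$
*Then $p_n^{ea}(r,D)\le e^{-nE(r,D)}$ for every $n$, and*
$$\lim_{n\to\infty}-\frac1n\log p_n^{ea}(r,D)=E(r,D).$$

By (2), the two formulas agree for q-c observables. We prove the theorems together, referring to the setting of Theorem 5 as the q-c case.

**Proof.** We begin with achievability. Write $p_n$ for the relevant optimal probability. The aim is to show that $\liminf\frac1n\log p_n(r,D)\ge-E(r,D)$.

Let $d_0$ be the least eigenvalue of $\Delta$ whose eigenprojector $P_0$ satisfies $P_0(K\otimes I)\ne0$. Then
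$$e^{-\lambda d_0}K^\dagger P_0K\le W_\lambda\le e^{-\lambda d_0}\rho\otimes I. \tag{7}$$
If $D<d_0$, letting $\lambda\to\infty$ gives $E(r,D)=\infty$, and there is nothing to prove. Steps 1–4 treat $D>d_0$, and Step 5 treats $D=d_0$.

*Step 1: a minimizer.* Fix $D'\in(d_0,D)$ and $\kappa>0$. Put
$$T=\tau^{\frac{\theta-1}2}W_\lambda\tau^{\frac{\theta-1}2},\qquad\Phi(\theta,\lambda,\tau)=\theta r+\lambda D'+\log N_\theta(T|X),$$
so that $\inf\Phi=-E(r,D')$. Choosing the maximally mixed state in the definition of $N_\theta$ gives
$$(\dim X)\,N_\theta(T|X)\ge\|T\|_\infty\ge\max\Bigl\{\|W_\lambda\|_\infty,\ \frac{\|\tau^{-1}\|_\infty^{1-\theta}}{\|W_\lambda^{-1}\|_\infty}\Bigr\}. \tag{8}$$
By (7), $\Phi\ge\lambda(D'-d_0)-C$ for a constant $C$. In particular, $E(r,\cdot)$ is finite on $(d_0,\infty)$. Being convex, it is continuous there.

Consider the function $\Phi-\kappa\log[\theta(1-\theta)]$. On any sublevel set, $\lambda$ is bounded and $\theta$ stays away from $0$ and $1$. The last term of (8) then bounds $\tau^{-1}$. The sublevel sets are therefore compact, and the function has a minimizer $(\theta,\lambda,\tau)$, which we fix. Let $f=\log N_\theta(T|X)$ at this point.

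*Step 2: the optimality conditions.* For an invertible operator $L$ on $A$ and a nonzero operator $G$ on $X$, define $B_G=e^{-\lambda\Delta/2}(KL\otimes G)$ and
$$F_G(\theta,\lambda,L)=\log\|B_G^\dagger B_G\|_{1/\theta}+\log\|(L^\dagger L)^{-1}\|_{1/(1-\theta)}-\log\|G^\dagger G\|_{1/\theta}.$$
Let $\mathcal G$ be the set $\{|x\rangle\langle x|\}_x$ in the q-c case, and the compact set $\{G:\|G\|_2=1\}$ otherwise.

The function $F_G$ is unchanged if $L$ or $G$ is rescaled or multiplied on the right by a unitary. By the polar decomposition, every $L$ is equivalent in this sense to the power $(\theta-1)/2$ of a positive definite state. Likewise, every $G$ is equivalent to the power $\theta/2$ of a state. For these representatives the last two terms of $F_G$ vanish. Hence $(\theta,\lambda,L=\tau^{(\theta-1)/2})$ minimizes
$$\theta r+\lambda D'+\max_{G\in\mathcal G}F_G(\theta,\lambda,L)-\kappa\log[\theta(1-\theta)], \tag{9}$$
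and the maximum over $G$ equals $f$ at this point.

Because $1/\theta>1$, the map $(\theta,A)\mapsto\operatorname{Tr}A^{1/\theta}$ is continuously differentiable, also at singular $A\ge0$. So $F_G$ has a gradient that is jointly continuous in its arguments and in $G$. By Danskin's theorem [20], the directional derivative of $\max_GF_G$ is the largest directional derivative among the maximizing $G$.

At the minimum of (9), no feasible direction has a negative derivative. By separation of convex sets, there are finitely many maximizers $G_u$, with probabilities $q_u$, that have the following property. When $\max_GF_G$ is replaced in (9) by $\sum_uq_uF_{G_u}$, the derivatives in $\theta$ and $L$ vanish. The derivative in $\lambda$ is nonnegative, and it vanishes if $\lambda>0$.

Take the representatives $G_u=\sigma_u^{\theta/2}$. Since $\|B_{G_u}^\dagger B_{G_u}\|_{1/\theta}=e^f$, the polar decomposition has the form
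$$B_{G_u}=e^{f/2}V_u\nu_u^{\theta/2}, \tag{10}$$
where $\nu_u$ is a state on $AX$ and $V_u:AX\to RX$ is an isometry.

We use two differentiation rules. If $A=e^f\nu^\theta$ for a state $\nu$, then the $\theta$-derivative of $\log\|A\|_{1/\theta}$ at fixed $A$ is $H(\nu)$. Its differential in $A$ is $e^{-f}\operatorname{Tr}[\nu^{1-\theta}dA]$. These rules give
$$\partial_\theta F_{G_u}=H(\nu_u)-H(\tau)-H(\sigma_u),\qquad\partial_\lambda F_{G_u}=-\operatorname{Tr}\Delta V_u\nu_uV_u^\dagger.$$
For Hermitian $\Xi$, the derivative at $t=0$ along $Le^{t\Xi/2}$ is $\operatorname{Tr}\Xi[(\nu_u)_A-\tau]$. The derivative along $G_ue^{t\Xi/2}$ is $\operatorname{Tr}\Xi[(\nu_u)_X-\sigma_u]$.

We claim that $(\nu_u)_X=\sigma_u$. In the q-c case this holds because $\sigma_u$ is a basis state $|x\rangle\langle x|$ and $\nu_u$ is supported on $\mathcal H_A\otimes|x\rangle$. In the general case it holds because $G_u$ maximizes $F_G$ over all nonzero $G$.

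Now let $\hat X=XU$, where the register $U$ holds $u$ and $\Delta$ acts trivially on $U$. Define
$$\nu=\sum_uq_u\nu_u\otimes|u\rangle\langle u|,\qquad\sigma=\sum_uq_u\sigma_u\otimes|u\rangle\langle u|,\qquad V=\sum_uV_u\otimes|u\rangle\langle u|.$$
Put $I_*=I(A;\hat X)_\nu$ and $d=\operatorname{Tr}\Delta V\nu V^\dagger$. The optimality conditions become
$$\nu_A=\tau,\qquad\nu_{\hat X}=\sigma,\qquad d\le D',\qquad\lambda d=\lambda D',\qquad r-I_*=\frac\kappa\theta-\frac\kappa{1-\theta}. \tag{11}$$
Multiplying (10) by $q_u^{\theta/2}$ and collecting the blocks gives
$$K\tau^{\frac{\theta-1}2}\otimes\sigma^{\theta/2}=e^{f/2}e^{\lambda\Delta/2}V\nu^{\theta/2}. \tag{12}$$
In the q-c case, $\hat X$ is classical in $\nu$.

*Step 3: the protocol.* Write $\tau_n,\sigma_n,\nu_n,K_n,V_n$ for the $n$th tensor powers, and fix $0<\delta<D-D'$. Apply Lemma 2 to $\nu$. The resulting protocol uses at most $e^{n(I_*+\delta)}$ messages. Its Choi operator is $J_n=\tau_n^{-1/2}\tilde\nu_n\tau_n^{-1/2}$, where $\|\tilde\nu_n-\nu_n\|_1\to0$.

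Let $P_A$ project onto the eigenvalues of $\tau_n$ that are at most $e^{-n(H(\tau)-\delta)}$. Define $P_{\hat X}$ from $\sigma_n$ in the same way. The filters
$$C_A=e^{n\theta(H(\tau)-\delta)/2}\tau_n^{\theta/2}P_A,\qquad C_{\hat X}=e^{n\theta(H(\sigma)-\delta)/2}\sigma_n^{\theta/2}P_{\hat X}$$
are positive contractions. Before the simulation, Alice applies a two-outcome instrument with $C_A^T$ as one Kraus operator. After it, Bob does the same with $C_{\hat X}$. Both ignore their outcomes, and Bob discards $U^n$ at the end. Before $U^n$ is discarded, the Choi operator is at least $(C_A\otimes C_{\hat X})J_n(C_A\otimes C_{\hat X})$.

Put $P=P_A\otimes P_{\hat X}$ and $a=\theta(H(\tau)+H(\sigma)-2\delta)+f$. Equation (12) gives
$$K_n(C_A\otimes C_{\hat X})\tau_n^{-1/2}=e^{na/2}e^{\lambda\Delta_n/2}V_n\nu_n^{\theta/2}P.$$
Let $Q$ project onto the eigenvalues of $\Delta_n$ in $[n(d-\delta),n(d+\delta)]$. Then $Q\le\Pi_{n,D}$, so by (4) the success probability is at least
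$$e^{n(a+\lambda(d-\delta))}\operatorname{Tr}\bigl[(V_n^\dagger QV_n)\,\nu_n^{\theta/2}P\tilde\nu_nP\nu_n^{\theta/2}\bigr].$$
The law of large numbers gives $\operatorname{Tr}\nu_nV_n^\dagger QV_n\to1$. It also gives $\operatorname{Tr}\nu_nP\to1$, because the marginals of $\nu$ are $\tau$ and $\sigma$. By Lemma 3 and (11), the success probability is at least
$$\exp\bigl\{n[\theta I_*+f+\lambda D'-(2+\lambda)\delta]-o(n)\bigr\}. \tag{13}$$

*Step 4: reducing the rate.* Divide the messages into at most $\lfloor e^{nr}\rfloor$ groups, each of size at most $3e^{n(I_*+\delta-r)^+}$. Alice sends only the group, and Bob guesses the message uniformly within it. This gives a code of rate $r$ and reduces (13) by at most a factor equal to that size bound.

In the q-c case, the protocol uses only a measurement, classical processing and randomness. Fixing the randomness yields a q-c code that is at least as good.

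The last identity in (11) implies
$$\theta I_*-(I_*-r)^+=\theta r-\max\{\theta(r-I_*),\,(1-\theta)(I_*-r)\}\ge\theta r-\kappa.$$
Letting $\delta\to0$, we obtain
$$\liminf_{n\to\infty}\frac1n\log p_n(r,D)\ge\Phi(\theta,\lambda,\tau)-\kappa\ge-E(r,D')-\kappa.$$
Now let $\kappa\to0$ and $D'\uparrow D$, using the continuity from Step 1.

*Step 5: the endpoint $D=d_0$.* Measure $\Delta$ at each site. By (4), outcomes below $d_0$ never occur. Choose $\gamma>0$ such that all larger eigenvalues are at least $d_0+\gamma$, and let $0<\beta<1/2$.

Suppose a code succeeds at level $d_0+\gamma\beta$ with probability $p$. On success, at most $\beta n$ outcomes differ from $d_0$. There are at most $e^{nh(\beta)}$ sets of at most $\beta n$ sites, where $h$ is the binary entropy. So for one such set $S$, all outcomes outside $S$ equal $d_0$ with probability at least $pe^{-nh(\beta)}$.

Choose a basis state $x_0$ with $w=\operatorname{Tr}P_0(\psi_R\otimes|x_0\rangle\langle x_0|)>0$. Modify the code so that Alice replaces her inputs in $S$ by fresh copies of $\rho$, and Bob replaces his outputs in $S$ by $x_0$. The joint state outside $S$ is unchanged, and each site in $S$ independently gives $d_0$ with probability $w$. Hence
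$$p_n(r,d_0)\ge p_n(r,d_0+\gamma\beta)\,e^{-nh(\beta)}w^{\beta n}.$$
Since $E(r,d_0+\gamma\beta)\le E(r,d_0)$, the claim follows on letting $\beta\to0$. This completes the proof of achievability.

We turn to the converse. Consider an entanglement-assisted code with $M\le e^{nr}$ messages, decoding channels $\mathcal D_\ell$ and Choi operator $J$. Let $\phi$ be Bob's marginal of the shared state.

Apply Alice's encoding to one half of $\Omega^{\otimes n}$. Let $\zeta_\ell\ge0$ be the operator left on the other half and Bob's share when the message is $\ell$. Then $\sum_\ell\zeta_\ell=I\otimes\phi$, and so
$$J=\sum_\ell\mathcal D_\ell(\zeta_\ell)\le M\,I\otimes\sigma,\qquad\text{where }\sigma=\frac1M\sum_\ell\mathcal D_\ell(\phi).$$
Thus $J=M\sigma^{1/2}S\sigma^{1/2}$ for some $0\le S\le I$.

Fix any $\theta,\lambda,\tau$, and put $\xi=\tau^{\otimes n}\otimes\sigma$ and $\Gamma=(\tau^{\otimes n})^{(\theta-1)/2}\otimes\sigma^{\theta/2}$. Because $\operatorname{Tr}_{X^n}J=I$, we have $\operatorname{Tr}\xi S=1/M$. Since $\Pi_{n,D}\le e^{n\lambda D}e^{-\lambda\Delta_n}$, the success probability is at most $e^{n\lambda D}\operatorname{Tr}JW_\lambda^{\otimes n}$. Moreover,
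$$\begin{aligned}\operatorname{Tr}JW_\lambda^{\otimes n}&=M\operatorname{Tr}\bigl[\xi^{\frac{1-\theta}2}S\xi^{\frac{1-\theta}2}\,\Gamma W_\lambda^{\otimes n}\Gamma\bigr]\\&\le M\,\bigl\|\xi^{\frac{1-\theta}2}S\xi^{\frac{1-\theta}2}\bigr\|_{1/(1-\theta)}\,\bigl\|\Gamma W_\lambda^{\otimes n}\Gamma\bigr\|_{1/\theta}\\&\le M^\theta\,N_\theta\bigl(\tau^{\frac{\theta-1}2}W_\lambda\tau^{\frac{\theta-1}2}\big|X\bigr)^n.\end{aligned}$$
The first inequality is Hölder's. The second follows from (1) and Lemma 1. Optimizing over $\theta,\lambda,\tau$ gives $p_n^{ea}\le e^{-nE(r,D)}$. ∎

The threshold in [1, Theorem 3] is the point at which this exponent vanishes.

**Corollary 7.** *In both theorems, $E(r,D)>0$ if and only if $r<R(D)$.*

**Proof.** Suppose $r<R(D)$. Theorem 8(ii) below, whose proof is independent of this section, applies with trivial side information. The disturbance is then zero, so $p_n^{ea}\le3e^{-cn}$ and $E\ge c>0$.

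Suppose $r\ge R(D)$, and take $r'>r$ and $D'>D$. Simulate an optimal channel in (3) by Lemma 2. The law of large numbers gives $p_n^{ea}(r',D')\to1$, so $E(r',D')\le0$. As a supremum of continuous functions, $E$ is lower semicontinuous. Hence $E(r,D)\le0$. ∎

**Example.** Take the qubit example of [1] at $D=0$. Let $c=\cos(\pi/8)$ and $s=\sin(\pi/8)$. In the eigenbasis of the source, $\rho=\operatorname{diag}(c^2,s^2)$ and $K=\rho^{1/2}$. The two distortion operators are $I-|v_\pm\rangle\langle v_\pm|$, where $v_\pm=(c,\pm s)$.

The supremum over $\lambda$ in (5) is approached as $\lambda\to\infty$. The two norms then become $\langle w_\pm|\tau^{\theta-1}|w_\pm\rangle$, where $w_\pm=(c^2,\pm s^2)$. By Jensen's inequality, their average is at least $c^4\tau_{00}^{\theta-1}+s^4\tau_{11}^{\theta-1}$. Both equal this value when $\tau$ is diagonal. Its minimum is $(\operatorname{Tr}\rho^{2/(2-\theta)})^{2-\theta}$, so
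$$E(r,0)=\max_{0\le\theta\le1}\theta\bigl[H_{2/(2-\theta)}(\rho)-r\bigr], \tag{14}$$
where $H_\alpha$ is the Rényi entropy.

Compare this with the direct analogue of the classical formula,
$$\min_\tau\bigl[D(\tau\|\rho)+(R_\tau(0)-r)^+\bigr],$$
where $R_\tau$ is (3) with reference marginal $\tau$. Zero distortion forces $\tau$ to be a mixture of $v_+$ and $v_-$. For such a state, $R_\tau(0)=H(\tau)$ and $D(\tau\|\rho)=H(\rho)-H(\tau)$. The analogue therefore equals $H(\rho)-r$ for $r<R(0)=H(\rho)$. This is strictly larger than (14) at every such rate.

## 5 Strong converse with quantum side information

Now let the source be a pure state $\psi_{RAB}$, with $B$ held by Bob, and let $\Delta$ act on $RBX$. Bob's decoder returns $B^n$ along with $X^n$. If $\omega$ is the final state on $R^nB^nX^n$, the success probability and the disturbance are
$$p=\operatorname{Tr}\Pi_{n,D}\,\omega,\qquad\varepsilon=\tfrac12\|\omega_{R^nB^n}-\psi_{RB}^{\otimes n}\|_1.$$
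Define
$$\widetilde R(D)=\min\{I(X;R|B)_\nu:\ \nu_{RB}=\psi_{RB},\ \operatorname{Tr}\Delta\nu\le D\}.$$
For a q-c observable this is, as in Section 3, a minimum over POVMs on $A$. By [1, Theorem 6], it is the optimal rate under the average distortion criterion when common randomness is available and $\varepsilon\to0$.

**Theorem 8.** *Consider a finite-dimensional memoryless source with side information.*

*(i) Let $\Delta$ be a q-c observable, $r>\widetilde R(D)$ and $D'>D$. There are codes of rate $r$, using no common randomness and no entanglement beyond the source, whose disturbance tends to zero and whose success probability at level $D'$ tends to one.*

*(ii) Let $\Delta$ be arbitrary and $r<\widetilde R(D)$. There is $c>0$ such that every entanglement-assisted code of rate $r$ and any length $n$ satisfies*
$$p\le\varepsilon+3e^{-cn}.$$

Letting $D'$ decrease slowly to $D$ in (i) gives limiting average distortion at most $D$. Thus common randomness can be removed from [1, Theorem 6].

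**Proof.** (i) Let $\nu$ be the output of an optimal POVM, and fix $\delta>0$. Apply Lemma 2 to this POVM, with $RB$ as the reference. For large $k$ we obtain POVMs $\Lambda^{(1)},\dots,\Lambda^{(m)}$ on $A^k$, each with at most $e^{k(I(X;RB)_\nu+\delta)}$ nonzero elements. The output of their uniform mixture approaches $\nu^{\otimes k}$ in trace norm.

Let $U$ be the uniform index of the POVM, which is independent of $B^k$. For large $k$, the average distortion is at most $D+\delta$, and continuity of entropy gives
$$I(X^k;B^k|U)=I(X^kU;B^k)\ge I(X^k;B^k)\ge k\bigl(I(X;B)_\nu-\delta\bigr).$$
Since $H(X^k|U)\le k(I(X;RB)_\nu+\delta)$, it follows that
$$H(X^k|B^kU)\le k\bigl(\widetilde R(D)+2\delta\bigr).$$

Form a superblock of $km$ copies, on which Alice applies each $\Lambda^{(u)}$ once, in a fixed order. Its outcome $X_*$ and side information $B_*$ satisfy $H(X_*|B_*)=mH(X^k|B^kU)$. Repeat this on many superblocks. The resulting state has marginal exactly $\psi_{RB}^{\otimes n}$. By the law of large numbers, it passes $\Pi_{n,D+2\delta}$ with probability tending to one.

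The Devetak–Winter theorem [18] states that a deterministic code of any rate above $H(X_*|B_*)$ per superblock lets Bob recover the outcomes by a POVM, with vanishing error. Bob implements this POVM using the square roots of its elements as Kraus operators. By the gentle measurement lemma, the final state is within $o(1)$ in trace norm of the state just described.

Fewer than $km$ copies are left over, and Bob outputs a fixed letter for them. Taking $\delta$ small proves (i).

(ii) Let $\mu\ge0$, and let $G$ be Hermitian on $RB$ with $\operatorname{Tr}G\psi_{RB}=0$. For any state $\nu$ on $RBX$, consider
$$H(R|B)_\psi-H(R|BX)_\nu+\mu(\operatorname{Tr}\Delta\nu-D)+\operatorname{Tr}G\nu.$$
Its supremum over $(\mu,G)$ is $I(X;R|B)_\nu$ if $\nu$ is feasible for $\widetilde R(D)$, and is infinite otherwise. It is convex and continuous in $\nu$, and affine in $(\mu,G)$. By the minimax theorem, there are $\mu$, $G$ and $\eta>0$ such that $\Xi=\mu\Delta+G$ satisfies
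$$\max_\nu\bigl[H(R|BX)_\nu-\operatorname{Tr}\Xi\nu\bigr]\le H(R|B)_\psi-r-\mu D-4\eta. \tag{15}$$

For $0<s<1$ and $\alpha=1/(1-s)$, the sandwiched Rényi divergence is
$$\widetilde D_\alpha(\xi\|\zeta)=s^{-1}\log\|\zeta^{-s/2}\xi\zeta^{-s/2}\|_\alpha.$$
It is additive, does not increase under channels, and tends to the relative entropy as $s\to0$ [11, 19]. In particular, $h_s=-\widetilde D_\alpha(\psi_{RB}\|I\otimes\psi_B)$ tends to $H(R|B)_\psi$.

Before decoding, the reference and Bob hold a state $\xi=\sum_{\ell=1}^M\xi_\ell\otimes|\ell\rangle\langle\ell|$. Here $\sum_\ell\xi_\ell=\psi_{RB}^{\otimes n}\otimes\phi$, and $\phi$ is Bob's marginal of the shared state. Put $\zeta=\psi_B^{\otimes n}\otimes\phi\otimes I/M$. The inequality $\sum_\ell\operatorname{Tr}A_\ell^\alpha\le\operatorname{Tr}(\sum_\ell A_\ell)^\alpha$ for $A_\ell\ge0$ gives
$$\widetilde D_\alpha(\xi\|I\otimes\zeta)\le\log M-nh_s.$$
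Let $\sigma$ be the image of $\zeta$ under Bob's decoder. Data processing gives $\widetilde D_\alpha(\omega\|I\otimes\sigma)\le n(r-h_s)$. Hölder's inequality and Lemma 1 now imply, for every $T\ge0$ on $RBX$,
$$\operatorname{Tr}\omega T^{\otimes n}\le e^{ns(r-h_s)}N_s(T|BX)^n. \tag{16}$$

The observables $\Delta$ and $G$ need not commute, so we measure them on different sites. At each site, toss an independent fair coin and measure either $2\mu\Delta$ or $2G$. Let $S_0$ and $S_1$ be the sums of the outcomes of the two kinds. Then
$$\mathbb E\,e^{-s(S_0+S_1)}=\operatorname{Tr}\omega T_s^{\otimes n},\qquad T_s=\tfrac12\bigl(e^{-2s\mu\Delta}+e^{-2sG}\bigr).$$
Since $T_s=e^{-s\Xi}+O(s^2)$, we have $T_s\le e^{Cs^2}e^{-s\Xi}$ for small $s$ and a constant $C$. By (15), (16) and Lemma 4, there is $s>0$, independent of the code, such that $\mathbb E\,e^{-s(S_0+S_1)}\le e^{-ns(\mu D+3\eta)}$. Markov's inequality gives
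$$\Pr[S_0+S_1\le n(\mu D+2\eta)]\le e^{-ns\eta}. \tag{17}$$

The law of $S_0$ can also be generated by measuring $\mu\Delta$ at every site and summing twice the outcomes selected by the coins. Apply Hoeffding's inequality to the coins, conditionally on the outcomes. For a constant $c_1>0$, this gives
$$\Pr[S_0>n(\mu D+\eta)]\le1-p+e^{-c_1n}. \tag{18}$$

The law of $S_1$ depends only on $\omega_{R^nB^n}$. In the state $\psi_{RB}^{\otimes n}$, it is a sum of independent bounded variables of mean zero. Decreasing $c_1$ if necessary, we get
$$\Pr[S_1>n\eta]\le\varepsilon+e^{-c_1n}. \tag{19}$$
At least one of the events in (17)–(19) must occur. Adding their probabilities proves (ii), with $c=\min\{s\eta,c_1\}$. ∎

One may ask whether a strong converse also holds when Bob is free to disturb $B$. Let $R_{qsi}(D)$ be the optimal rate for that problem under the average distortion criterion, with common randomness allowed, as in [1, Theorem 5].

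The following counterexample combines three known ideas: the no-cloning argument for the erasure channel [21], the monogamy of two conjugate measurements [22], and the random measurement used in state merging [23].

**Theorem 9.** *There are a finite-dimensional source with entangled side information, a q-c distortion observable and a level $D_0$ with the following properties. The rate distortion function satisfies $\log4\le R_{qsi}(D_0)\le\log8$. Nevertheless, there are unassisted codes of rate $\log2$ whose success probabilities at level $D_0$ have lower limit at least $1/2$.*

**Proof.** Put $D_0=\frac12\sin^2(\pi/8)$. The source has two independent components, and their distortions are added.

In the first component, $A$ is a qubit. Let $\mathcal H_R=\mathbb C|\bot\rangle\oplus R_0\oplus R_1$, where $R_0$ and $R_1$ are qubits, and let $\mathcal H_B=\mathbb C^2\oplus\operatorname{span}\{e_0,e_1\}$. With $|\Phi^+\rangle=(|00\rangle+|11\rangle)/\sqrt2$, the state is
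$$\tfrac1{\sqrt2}|\bot\rangle_R|\Phi^+\rangle_{AB}+\tfrac12\sum_{z=0,1}|\Phi^+\rangle_{R_zA}|e_z\rangle_B.$$
Let $\{|x;0\rangle\}_x$ be the computational basis and $\{|x;1\rangle\}_x$ the Hadamard basis. For an output bit $x$, the distortion operator is zero on $|\bot\rangle$ and equals $I-|x;z\rangle\langle x;z|$ on $R_z$. Thus in branch $z$, Bob must predict a measurement of the reference qubit in basis $z$. The distortion is block diagonal, so we may treat the three branches as classical alternatives.

The second component is a uniform letter $Y\in\{1,2,3,4\}$, held by Alice and purified by the reference. Bob outputs an estimate $\hat Y$ and incurs distortion $D_0$ if it is wrong.

For the upper bound, Alice sends $Y$ and the outcome of measuring her qubit in the basis halfway between the two bases. This uses rate $\log8$ and has average distortion $D_0$.

For the lower bound, we first show that every code has average distortion at least $D_0$ in the first component, at each site $i$. Put $\bar e=\frac12\sum_z|e_z\rangle\langle e_z|$. The marginal on $AB$ has the symmetric extension
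$$\tfrac12\Phi^+_{AB}\otimes\bar e_{B'}+\tfrac12\Phi^+_{AB'}\otimes\bar e_B.$$
Run two copies of Bob's decoder with the same message and common randomness. At the sites other than $i$, give them $B$ and $B'$ from this extension. At site $i$, give them $e_0$ and $e_1$, respectively.

Together with the encoder, their outputs at site $i$ define a POVM $\{\Lambda_{ab}\}$ on the qubit $A_i$. Its two marginals are the effective measurements of the code in branches $0$ and $1$. The probability of a correct prediction, averaged over these two branches, is
$$\frac14\sum_{a,b}\operatorname{Tr}\Lambda_{ab}\bigl(|a;0\rangle\langle a;0|+|b;1\rangle\langle b;1|\bigr)\le\frac12\Bigl(1+\frac1{\sqrt2}\Bigr)=\cos^2(\pi/8).$$
The two branches have total probability $1/2$, which proves the claim.

Consequently, limiting average distortion at most $D_0$ forces the average symbol error in $\hat Y^n$ to vanish. Fano's inequality gives $I(Y^n;\hat Y^n)\ge n\log4-o(n)$. Bob's initial systems are independent of $Y^n$, so $I(Y^n;\hat Y^n)\le nr$. Hence $R_{qsi}(D_0)\ge\log4$.

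It remains to construct codes of rate $\log2$. They ignore the second component, whose distortion is always at most $D_0$. Alice measures her $n$ qubits in a Haar-random basis, known to Bob, and sends the outcome.

Bob reads the branch at each site from his system. Let $S$ be the set of sites in branches $0$ or $1$, and put $k=|S|$. Alice's outcome leaves a Haar-random pure state $\varphi$, known to Bob, on the $k$ reference qubits in $S$ and his own $n-k$ qubits. Its marginal on $S$ has mean purity $(2^k+2^{n-k})/(2^n+1)$. Therefore
$$\mathbb E\|\varphi_S-2^{-k}I\|_1\le\bigl(2^k\,\mathbb E\operatorname{Tr}\varphi_S^2-1\bigr)^{1/2}\le2^{k-n/2}.$$

By Uhlmann's theorem, Bob can extract $k$ qubits whose joint state with the reference has squared fidelity at least $1-\|\varphi_S-2^{-k}I\|_1$ with $(\Phi^+)^{\otimes k}$. He measures each of them in the required basis. The probability of zero distortion in the first component is at least this squared fidelity.

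The variable $k$ is binomial with parameters $n$ and $1/2$, so $\Pr[k\le n/2-n^{1/4}]\to1/2$. The mean success probability is thus at least $1/2-o(1)$. Some fixed basis does at least as well as the mean. ∎

This example also shows that Theorem 8(ii) needs a term of order $\varepsilon$. Here $\widetilde R(D_0)\ge R_{qsi}(D_0)>\log2$. If Bob uses the last decoder with probability $t$, and otherwise leaves his system alone, then $\varepsilon\le t$ and $p\ge t/2-o(1)$.

## 6 Conclusions and discussions

For finite-dimensional memoryless sources, we have strengthened the quantum-to-classical rate distortion theorem to an exact single-letter formula for the strong converse exponent. The formula holds for every rate, distortion level and q-c observable, and it is attained without shared entanglement. With entanglement assistance, it extends to quantum reproductions.

With quantum side information, the negligible disturbance condition of [1] leads to a strong converse at the single-letter rate, and this rate is achievable without common randomness. When that condition is dropped, the strong converse can fail.

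Two exponents are not determined here. The first is the exponent of the failure probability at rates above $R(D)$. Our protocol does not address it, because its filters are designed only to succeed with the right exponential order. The second is the best constant $c$ in Theorem 8(ii) when side information is present. It would also be interesting to know whether entanglement in the side information is necessary for the failure exhibited in Theorem 9.
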